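# Optimal Multi-Task Regression via Noncommutative Regularization with Application to Learning from Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk of high-dimensional multi-task regression, given the limiting joint moments of the task covariances and regression vectors. The covariances need not commute, the regression vectors are deterministic, and the features may be non-Gaussian. The risk solves a system of $T$ equations, one per task. A ridge estimator whose regularizer is a data-selected noncommutative polynomial in the covariances attains it on all tasks at once. For covariances in generic relative position, we compute the optimal regularizer and find a sharp threshold. Above it, covariate shift reveals a fixed part of the signal however small the ratio of labels to dimension, although no individual covariance has a spike.

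## 1 Introduction

Multi-task learning fits related problems together so that the data of one improve predictions on the others. Ilbert et al. [1] analysed the classical linear method [2], which splits each regression vector into a shared part and a specific part, penalized through hyperparameters $\lambda$ and $\gamma_t$. They expressed its limiting risk through the covariances and the regression vectors. From this expression they concluded that transfer deteriorates as the covariances move apart.

That conclusion concerns one estimator. We ask:

*Given the same statistics, what is the lowest risk any method can guarantee, and is covariate shift an obstacle for that method too?*

**Our Method.** We keep the ridge objective of [1], but let its regularization matrix be any noncommutative function of the covariances. The best choice is a Radon–Nikodym derivative of the signal's moments with respect to the trace. The signal can also have a singular part, which turns out to cost nothing to learn.

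**Contributions and Main Results.**

1. We obtain the exact minimax risk over all estimators and attain it adaptively (Theorem 1).
2. We characterize when a given regularizer, such as that of [1], is optimal (Theorem 2).
3. Under generic covariate shift, we give the optimal regularizer in closed form and reduce its risk to scalar equations (Theorem 3).
4. We locate the threshold above which a vanishing proportion of labels suffices to beat the zero predictor (Theorem 4).

**Applications.** For $T$ tasks sharing a regression vector and a small total label budget, covariate shift can reduce the optimal excess risk to $O(1/T)$. The excess risk of every tuning of the estimator of [1] stays of order one.

## 2 Related Work

**Precise Asymptotics in Multi-Task Learning.** Besides [1], Yang et al. [3] analyse hard parameter sharing and show that covariate shift can raise or lower its variance. Alrashdi et al. [4] treat general convex losses with isotropic Gaussian features. These works describe particular estimators. Shabanzadeh et al. [5] obtain minimax scaling laws for transfer learning. To our knowledge, the exact minimax constant for deterministic signals and noncommuting covariances was not known.

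**Optimal Regularization.** For one task, Dicker [6] proves that ridge regression is asymptotically minimax over spheres under isotropic Gaussian design. The closest work is that of Wu and Xu [7], who optimize the penalty matrix within single-task generalized ridge regression. Our description of signal alignment follows [7, 8]. Jin et al. [9] estimate a prior covariance from a growing number of random tasks, whereas here $T$ is fixed and no prior is assumed. Gaussian least favourable priors go back to Pinsker [10].

**Thresholds and Free Probability.** Nguyen and Couillet [11] find an unsupervised threshold for multi-task Gaussian mixtures, where each task has a spike. The moments of our rotated model form a conditionally free product [12–14]. The series in Appendix D.2 is modelled on Bożejko's noncommutative Riesz product [12], and its convergence threshold is familiar from Haagerup's functions on free groups [15]. Our optimal penalty resembles the Bethe Hessian [16], and its scalar equations are of coherent potential type [17].

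## 3 Framework

**Notation.** Vector inequalities are coordinatewise, and $\rho(\cdot)$ denotes the spectral radius.

Fix $T$ and $L\ge1$. Let $\mathcal A$ be the universal unital C\*-algebra generated by self-adjoint $\xi_1,\dots,\xi_T$ with spectra in $[1/L,L]$. It consists of noncommutative polynomials and their uniform limits. Let $\mathcal A_T$ be the $T\times T$ matrices over $\mathcal A$, and $E_t$ the $t$-th diagonal matrix unit.

Substituting the covariance $\Sigma_t$ for $\xi_t$ turns $b\in\mathcal A_T$ into a $Td\times Td$ matrix of norm at most $\|b\|$, which we also denote by $b$. An element is *real* if it is a limit of polynomials with real coefficients. A *regularizer* is a real, positive, invertible element of $\mathcal A_T$.

### 3.1 Regression Model

Task $t$ supplies $n_t$ samples
$$y=x^\top w_t+\varepsilon,\qquad x=\Sigma_t^{1/2}z\in\mathbb R^d,\qquad \varepsilon\sim\mathcal N(0,1).$$
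All features and noise variables are independent. As in the tuning procedure of [1], the covariances are treated as known. Section 5 relaxes this.

Put $\beta_t=\Sigma_t^{1/2}w_t$ and stack these vectors into $\beta\in\mathbb R^{Td}$. The test risk of an estimator on task $t$ is $\mathcal R_t=1+\|\hat\beta_t-\beta_t\|^2$. A regularizer $A$ defines
$$\hat\beta^A=\arg\min_{v}\ \sum_{t}\sum_{i\le n_t}\big(y^{(t)}_i-z_i^{(t)\top}v_t\big)^2+d\,v^\top A^{-1}v .$$
The estimator of [1] is the case $A_{st}=T^{-1}(\lambda+\gamma_t\delta_{st})\,\xi_s^{1/2}\xi_t^{1/2}$.

### 3.2 Assumptions

**Assumption 1 (Features and growth rate).** The spectra of the $\Sigma_t$ lie in $[1/L,L]$, and $n_t/d\to c_t\in(0,\infty)$. The vectors $z$ are centred with identity covariance, and $\operatorname{Var}(z^\top Xz)\le C\|X\|_F^2$ for all matrices $X$.

The concentrated vectors of [1] satisfy the variance bound, by the Hanson–Wright inequality of [18].

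**Assumption 2 (Profile).** For every noncommutative polynomial $p$ and all $s,t$, the numbers $d^{-1}\operatorname{tr}p(\Sigma)$ and $w_s^\top p(\Sigma)w_t$ converge.

We call these limits the *profile*. Whenever the $w_t$ are bounded, a profile exists along a subsequence. It is equivalent to the pair of positive functionals
$$\tau(b)=\lim d^{-1}\operatorname{tr}b,\qquad \varphi(b)=\lim\beta^\top b\,\beta,\qquad b\in\mathcal A_T .$$
We use the same formula for $\tau$ on matrices of any size over $\mathcal A$, and write $\tau_A=\tau(A\,\cdot)$.

## 4 Main Theoretical Results

### 4.1 The Best Achievable Performance

For $R\in[1,\infty)^T$ and real $B\in\mathcal A_T$, set $D(R)=\sum_t(c_t/R_t)E_t$ and
$$\mathcal L_t(B,R;\varphi)=\underbrace{\varphi\big((1-B)^*E_t(1-B)\big)}_{\text{signal term}}+\underbrace{\tau\big(B^*E_tB\,D(R)^{-1}\big)}_{\text{noise term}} .$$
This is the error on task $t$ of the linear filter $B$, when each $\beta_s$ is observed in white noise of total variance $R_s/c_s$.

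**Theorem 1 (Exact minimax risk).** *Under Assumptions 1 and 2, the system*
$$R_t=1+\inf_{B}\mathcal L_t(B,R;\varphi),\qquad t=1,\dots,T,\tag{1}$$
*has a unique solution $R^\star\in[1,\infty)^T$. Moreover:*

*(a) The estimator of Section 5, which does not use the profile, satisfies $\mathcal R_t\le R^\star_t+o_P(1)$ for all $t$.*

*(b) Take any sequence of estimators, possibly depending on the covariances, the feature laws and the profile. There are deterministic regression vectors, with the same covariances and the same profile, for which $\mathcal R_t\ge R_t^\star-o_P(1)$ for all $t$.*

In particular, a method whose limiting risk is determined by the profile cannot beat $R^\star$ on any task of any instance.

### 4.2 Contributions to the Optimal Error

The functional $\varphi$ has a Lebesgue decomposition
$$\varphi=\tau_{A_\star}+\varphi^\perp,$$
recalled in Appendix C. The density $A_\star\ge0$ is integrable, but may be unbounded or non-invertible. The singular part $\varphi^\perp$ describes signal that polynomials in the covariances can confine to an arbitrarily small fraction of the dimensions.

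For integrable $A\ge0$ and $D=D(R)$, put
$$M(A,R)=D^{-1}-D^{-1}(A+D^{-1})^{-1}D^{-1},\qquad F^A_t(R)=\tau\big(E_tM(A,R)\big).$$
When $A$ is invertible, $M(A,R)=(A^{-1}+D)^{-1}$.

**Theorem 2 (Optimal regularizers).** *Under Assumptions 1 and 2:*

*(a) $R^\star$ is the unique solution of $R=1+F^{A_\star}(R)$. In particular, it does not depend on $\varphi^\perp$.*

*(b) For every regularizer $A$, the risks of $\hat\beta^A$ converge in probability to a vector $\bar R^A\ge R^\star$. Equality holds if and only if $\varphi=\tau_A$.*

Thus the estimator of [1] is minimax exactly when
$$w_s^\top p(\Sigma)w_t\to T^{-1}(\lambda+\gamma_t\delta_{st})\,\tau(p)\qquad\text{for all }p,s,t.$$
Any alignment between the signal and the covariances makes it strictly suboptimal.

### 4.3 A Solvable Model of Covariate Shift

We rotate each covariance at random about the regression vector of its own task. This preserves each spectrum, each task's alignment with its signal, and all inner products $w_s^\top w_t$.

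**Assumption 3 (Generic shift).**

- We have $w_t=\sqrt{g_t}\,u_t$ and $u_t=Ue_t$. Here $g_t>0$ is fixed, $U\in\mathbb R^{d\times k}$ has orthonormal columns, and $e_1,\dots,e_T$ are fixed unit vectors spanning $\mathbb R^k$.
- The matrices $\Sigma^0_t$ are deterministic, with limiting eigenvalue distributions $\mu_t$. The spectral measure of $\Sigma_t^0$ at $u_t$ converges to $\nu_t=h_t\mu_t$, where $h_t$ is continuous and positive on $[1/L,L]$.
- We have $\Sigma_t=O_t\Sigma_t^0O_t^\top$. The $O_t$ are independent, and $O_t$ is Haar distributed on the orthogonal matrices fixing $u_t$.

Let $\Pi_t=e_te_t^\top$, and let $V$ be the $T\times k$ matrix over $\mathcal A$ with rows $\sqrt{g_t}\,e_t^\top\otimes\xi_t^{1/2}$. Define
$$\mathcal H=1+\sum_t\Pi_t\otimes\big(h_t(\xi_t)^{-1}-1\big).$$
For $s\in[0,\infty)^T$, define
$$b_t(s)=\min\Big\{\|v\|^2+\sum_{r\ne t}s_r\langle v,e_r\rangle^2:\ \langle v,e_t\rangle=1\Big\}-1 .$$
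When all tasks share their regression vector, $b_t(s)=\sum_{r\ne t}s_r$.

**Theorem 3 (Explicit solution).** *Under Assumptions 1 and 3, a nonrandom profile exists almost surely. The system*
$$R_t=1+g_t\int\frac{x\,d\mu_t(x)}{h_t(x)^{-1}+b_t(s)+a_tx},\qquad a_t=\frac{c_tg_t}{R_t},\tag{2}$$
$$\frac1{1+b_t(s)+s_t}=\int\frac{d\mu_t(x)}{h_t(x)^{-1}+b_t(s)+a_tx}\tag{3}$$
*has a unique solution with $R\ge1$ and $s\ge0$, and its $R$-component is $R^\star$. The regularizers $A_\epsilon=V(|\mathcal H|+\epsilon)^{-1}V^*+\epsilon$ satisfy $\bar R^{A_\epsilon}\to R^\star$ as $\epsilon\downarrow0$.*

Now measure alignment by $\chi_t^2=\int(h_t-1)^2d\mu_t$, and put
$$\mathcal K_{tr}=\chi_t^2\,\langle e_t,e_r\rangle^2\,\mathbf 1_{r\ne t}.$$

**Theorem 4 (Threshold).** *Under the same assumptions, let $s^0$ be the largest nonnegative solution of (3) with $a=0$. Then*
$$R_t^\star\le R_t^0:=1+g_t\int\frac{x\,d\mu_t(x)}{h_t(x)^{-1}+b_t(s^0)},$$
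*and $R^\star\to R^0$ as $(c_1,\dots,c_T)\to0$. If $\rho(\mathcal K)\le1$, then $R^0$ is the risk of the zero predictor. If $\rho(\mathcal K)>1$, it is strictly smaller for at least one task.*

For two tasks, the threshold is crossed when $\langle e_1,e_2\rangle^2\chi_1\chi_2>1$. For $T$ equally aligned tasks with a common regression vector, it is crossed when $(T-1)\chi^2>1$.

### 4.4 Comparison with and without Shift

Consider Gaussian features and a common unit regression vector $w$. Each covariance has eigenvalues $1$ and $2$, both of multiplicity $d/2$. A fraction $(1+\alpha)/2$ of $\|w\|^2$ lies in the top eigenspace, where $0<\alpha<1$. Suppose $(T-1)\alpha^2>1$ and $c_0=\sum_tc_t<1$. Appendix E gives the following bounds.

| Method | Limiting excess risk $\mathcal R_t-1$ | $\alpha=0.8,\ T=20,\ c_0=0.05$ |
|---|---|---|
| Zero predictor | $\frac{3+\alpha}2$ | $1.9$ |
| Minimax, identical covariances | $\ge\frac{3+\alpha}{2(1+4c_0)}$ | $\ge1.58$ |
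| Estimator of [1], any tuning, with or without shift (in expectation) | $\ge1-\frac{2c_0}{1-c_0}$ | $\ge0.89$ |
| Minimax, generic shift | $\le\frac{3(1-\alpha^2)}{2((T-1)\alpha^2-1)}$ | $\le0.049$ |

Each covariance gives a weak hint about $w$. Identical covariances repeat the same hint, while rotated ones give independent hints.

Alignment is essential to this effect. If $h_t\equiv1$ and the tasks have equal regression vectors, spectra and sample sizes, generic shift can only increase $R^\star$. In that case the conclusion of [1] holds for the optimal method too.

## 5 Choosing the Regularizer from Data

Fix an enumeration $A^{(1)},A^{(2)},\dots$ of the elements $pp^*+q$, where $p$ is a $T\times T$ matrix of polynomials with rational coefficients and $q>0$ is rational. This list is norm dense in the regularizers. The estimator of Theorem 1(a) is:

1. Hold out $\lceil\sqrt d\rceil$ samples from each task.
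2. Compute $\hat\beta^{A^{(j)}}$ on the remaining samples for every $j\le\log d$.
3. For each task, keep the candidate with the smallest held-out squared error.

The guarantee persists if the $\Sigma_t$ are replaced by estimates that are consistent in operator norm and computed from separate unlabeled inputs.

## 6 Conclusions and Future Works

The moments that determine the risk of multi-task ridge regression also determine a lower bound for all methods, and a ridge estimator attains it. Covariate shift can lower this bound by an arbitrarily large factor. It remains open to find the exact risk when the covariances are seen only through the labeled samples.

# Appendix

**Roadmap.** Appendix A treats the fixed-point equations, and Appendix B computes the risk of a fixed regularizer. Appendix C proves Theorems 1 and 2. Appendix D proves Theorems 3 and 4. Appendix E verifies Section 4.4, and Appendix F lists limitations.

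## A Fixed-Point Equations

Adapting [19], call $F:[1,\infty)^T\to[0,\infty)^T$ *standard* if it is nondecreasing and $F(\kappa R)\le\kappa F(R)$ for all $\kappa\ge1$.

**Lemma 1.** *Let $F$ be standard and $0\le\eta<1$. If $R\le1+F(R)$ and $R'\ge1-\eta+F(R')$, then $R\le R'/(1-\eta)$. If $F$ is also bounded, $R=1+F(R)$ has exactly one solution.*

*Proof.* Let $\kappa=\max_tR_t/R_t'$, and suppose $\kappa>1$. At a maximizing index,
$$\kappa R'_t\le1+\kappa F_t(R')\le1+\kappa(R_t'-1+\eta),$$
so $\kappa(1-\eta)\le1$. Taking $\eta=0$ gives uniqueness. Existence follows from Tarski's theorem for monotone self-maps of a box. ∎

The maps $\mathcal L(B,\cdot\,;\varphi)$ are standard. So is their coordinatewise infimum, which is bounded, as $B=0$ shows. Hence (1) has a unique solution.

For a regularizer $A$, the map $F^A$ is standard and bounded by $\tau(A)$. Write $R^A$ for the solution of $R=1+F^A(R)$. With $M=M(A,R)$, completing the square gives
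$$\mathcal L_t(B,R;\tau_A)=F_t^A(R)+\tau\big(E_t(B-MD)(A+D^{-1})(B-MD)^*\big)\ge F_t^A(R).\tag{4}$$

## B Risk of a Fixed Regularizer

Fix a regularizer $A$ and put
$$H=A^{-1},\quad D=D(R^A),\quad M=(H+D)^{-1},\quad B=MD,\quad G_t=(1-B)^*E_t(1-B).$$
Embed each whitened feature $z_i$ in the block of $\mathbb R^{Td}$ belonging to its task $t(i)$. Let $S=d^{-1}\sum_iz_iz_i^\top$ and $Q=(H+S)^{-1}$.

Write $X\leftrightarrow\bar X$ if $\mathbb E|u^\top(X-\bar X)v|\to0$ uniformly over deterministic unit vectors. In that case $\operatorname{tr}\Gamma(X-\bar X)\to0$ in probability for deterministic $\Gamma$ of bounded nuclear norm.

**Lemma 2.** *We have $Q\leftrightarrow M$. The risks of $\hat\beta^A$ converge in probability to the unique solution $\bar R^A$ of $R=1+\mathcal L(B,R;\varphi)$.*

The first assertion is a standard deterministic equivalent; see [20]. We prove it under our assumptions.

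*Proof.* **One resolvent.** Let $Q_i$ omit sample $i$, and put $q_i=z_i^\top Q_iz_i/d$. Then
$$Q_i-Q=\frac{Q_iz_iz_i^\top Q_i}{d(1+q_i)},\qquad \|Q\|,\|Q_i\|\le\|A\|.$$
Assumption 1 bounds the fourth moments of linear forms in $z_i$, so $\mathbb E(u^\top(Q_i-Q)v)^2=O(d^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}(u^\top Qv)=O(1/d)$.

Put $\delta_t=d^{-1}\mathbb E\operatorname{tr}E_tQ$. Averaging these bounds over basis vectors and using Assumption 1 yields $\mathbb E(q_i-\delta_{t(i)})^2=O(1/d)$. For $\bar Q=\big(H+\sum_t\frac{n_t}{d(1+\delta_t)}E_t\big)^{-1}$, we have
$$u^\top(Q-\bar Q)v=\frac1d\sum_i\left[\frac{u^\top QE_{t(i)}\bar Qv}{1+\delta_{t(i)}}-\frac{u^\top Q_iz_iz_i^\top\bar Qv}{1+q_i}\right].$$
Replacing $Q$ by $Q_i$ and $q_i$ by $\delta_{t(i)}$ changes the expectation by $O(d^{-1/2})$ and makes it zero. Thus $Q\leftrightarrow\bar Q$. Every limit point of the bounded sequence $1+\delta$ therefore solves $R=1+F^A(R)$. Hence $1+\delta\to R^A$ and $Q\leftrightarrow M$.

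**Two resolvents.** Put
$$P_{ts}=\frac{\tau(B^*E_tBE_s)}{c_s}=\frac{c_s}{(R_s^A)^2}\,\tau(ME_tME_s).$$
Fix $t$. For small $\epsilon>0$, define
$$M_\epsilon=(M^{-1}+\epsilon E_t)^{-1},\qquad R_{\epsilon,s}=1+\tau(E_sM_\epsilon),\qquad H_\epsilon=M_\epsilon^{-1}-D(R_\epsilon).$$
Then $H_\epsilon=H+\epsilon(E_t-\sum_sP_{ts}E_s)+O(\epsilon^2)$, so $H_\epsilon^{-1}$ is a regularizer. Its fixed point is $R_\epsilon$ by construction. The first step gives $(H_\epsilon+S)^{-1}\leftrightarrow M_\epsilon$.

Both sides have first-order expansions in $\epsilon$, with remainders deterministically $O(\epsilon^2)$. Letting $d\to\infty$ and then $\epsilon\to0$ gives
$$Q\Big(E_t-\sum_sP_{ts}E_s\Big)Q\leftrightarrow ME_tM.\tag{5}$$

**Risk.** Given the features, $\hat\beta^A-\beta$ is Gaussian with mean $-QH\beta$ and covariance $(Q-QHQ)/d$. Hence
$$\mathcal R_t=R_t^A+\operatorname{tr}(\Gamma QE_tQ)+o_P(1),\qquad\Gamma=H\beta\beta^\top H-H/d .$$
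Since $MH=1-B$, equation (5) gives $[(I-P)(\mathcal R-R^A)]_t\to(\varphi-\tau_A)(G_t)$. By (4),
$$R_t^A=1+\tau_A(G_t)+(PR^A)_t .\tag{6}$$
Thus $PR^A<R^A$, which implies $\rho(P)<1$. Adding the last two relations gives $[(I-P)\mathcal R]_t\to1+\varphi(G_t)$, as claimed. ∎

## C Minimax Risk (Proofs of Theorems 1 and 2)

### C.1 Lebesgue decomposition

We use the following standard facts [21]. The functionals $\tau$ and $\varphi$ extend normally to the bidual. The support $\zeta\in\mathcal A^{**}$ of $\tau$ is central, and $\tau$ is a faithful finite trace on matrices over $\zeta\mathcal A^{**}$. Every normal positive functional there has a positive density in $L^1(\tau)$. We define
$$\tau_{A_\star}=\varphi(\zeta\,\cdot),\qquad\varphi^\perp=\varphi((1-\zeta)\,\cdot).$$

By Kaplansky's density theorem, there are $X_j\ge0$ and $0\le\pi_j\le1$ in $\mathcal A_T$ with
$$\|\tau_{X_j}-\tau_{A_\star}\|\to0,\qquad(\tau+\varphi)\big((\pi_j-(1-\zeta))^2\big)\le j^{-2}.$$
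Conjugation of coefficients conjugates the values of $\tau$ and $\varphi$, and fixes $\zeta$. Averaging with conjugates therefore lets us take $X_j$ and $\pi_j$ real. Centrality of $\zeta$ and Cauchy–Schwarz give
$$\tau(\pi_j^2)\le j^{-2},\qquad\varphi^\perp((1-\pi_j)^2)\le j^{-2},\qquad\varphi(\pi_jb\pi_j)\to\varphi^\perp(b).\tag{7}$$

**Lemma 3.** *There are regularizers $A_j$ in the list of Section 5 such that*
$$\|\tau_{A_j}-\tau_{A_\star}\|\to0,\qquad\varphi^\perp\big((1+A_j)^{-1}\big)\to0.\tag{8}$$
*For any regularizers satisfying (8), both $R^{A_j}$ and $\bar R^{A_j}$ converge to $R^\star$.*

*Proof.* Take $A_j=X_j+j\pi_j^2+1/j$. Then (8) follows from (7) and the inequality $(1+jx^2)^{-1}\le4/j+4(1-x)^2$ on $[0,1]$. It survives perturbations whose norms tend to zero, so the $A_j$ may be taken from the list.

We prove three inequalities. First, Lemmas 1 and 2 give $R^\star\le\bar R^A$ for every regularizer $A$.

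Second, $R^{A_j}\le1+\tau(A_j)$ is bounded. Use the notation of Appendix B with $A=A_j$, so that $D$ and $D^{-1}$ are bounded uniformly in $j$. Since $1-B=D^{-1}(A_j+D^{-1})^{-1}$,
$$G_t\le\frac{R_t^{A_j}}{c_t}(1-B)^*D(1-B)\le\frac{R_t^{A_j}}{c_t}(A_j+D^{-1})^{-1}\le C'(1+A_j)^{-1},$$
with $C'$ independent of $j$. By (8), $\varphi(G_t)\le\tau_{A_j}(G_t)+o(1)$. Equation (6) and Lemma 1 now give $\bar R^{A_j}\le(1+o(1))R^{A_j}$.

Third, for any fixed real $B'$, (4) and $\tau_{A_\star}\le\varphi$ give
$$F_t^{A_j}(R^\star)\le\mathcal L_t(B',R^\star;\tau_{A_j})\le\mathcal L_t(B',R^\star;\varphi)+o(1).$$
Taking the infimum over $B'$ yields $\limsup_jF_t^{A_j}(R^\star)\le R_t^\star-1$. Lemma 1 gives $R^{A_j}\le(1+o(1))R^\star$. ∎

### C.2 Upper bound

Condition on the training part of the sample. By the fourth-moment bound, the held-out error of a candidate with risk $\mathcal R_t$ has mean $\mathcal R_t$ and variance $O(\mathcal R_t^2/\sqrt d)$. Chebyshev's inequality and a union bound over $\log d$ candidates show that the selected risk is at most $1+o_P(1)$ times the smallest candidate risk.

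Each fixed $A_j$ of Lemma 3 is eventually a candidate, and holding out $o(d)$ samples does not change $c_t$. Hence $\mathcal R_t\le\bar R_t^{A_j}+o_P(1)$ for every $j$. This proves Theorem 1(a).

With estimated covariances, the penalty matrix of a fixed candidate, written in the coordinates $w$, changes by $o_P(1)$ in norm. By the resolvent identity, so does its estimate. The same proof therefore applies.

### C.3 Lower bound

Fix $j$ and draw a new whitened signal
$$\beta'=\pi_j\beta+\mathcal N(0,A_j/d).$$
For every $b\in\mathcal A_T$, the quantity $\beta'^\top b\beta'$ converges in probability to $\varphi_j(b)=\varphi(\pi_jb\pi_j)+\tau_{A_j}(b)$. By (7) and (8), $\varphi_j(b)\to\varphi(b)$.

Given data generated from $\beta'$, the posterior is Gaussian with covariance $Q/d$, where $Q$ is the resolvent for $A_j$. Anderson's inequality states that a Gaussian measure gives a ball of fixed radius the most mass when the ball is centred at the mean. So, for any estimator, $\|\hat\beta_t-\beta'_t\|^2$ stochastically dominates $\|E_tQ^{1/2}g\|^2/d$, with $g$ an independent standard Gaussian vector. By Lemma 2, the latter converges to $R_t^{A_j}-1$.

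Fix a dense sequence $b_1=1,b_2,\dots$ in $\mathcal A_T$. For fixed $j$, with probability tending to one,
$$|\beta'^\top b_l\beta'-\varphi_j(b_l)|\le1/j\quad(l\le j),\qquad\mathcal R_t\ge R_t^{A_j}-1/j\quad(t\le T).$$
Let $j=j(d)\to\infty$ slowly enough that the failure probability still vanishes. By Fubini's theorem, for each $d$ some deterministic value of $\beta'$ has conditional failure probability no larger. These values have the original profile, and $R^{A_j}\to R^\star$. This proves Theorem 1(b). ∎

### C.4 Proof of Theorem 2

The resolvent identity shows that $F^A(R)$ is Lipschitz in $A\in L^1(\tau)_+$, locally uniformly in $R$. Thus $F^{A_\star}=\lim F^{A_j}$ is standard. Passing to the limit in $R^{A_j}=1+F^{A_j}(R^{A_j})$ proves (a).

In (b), only the equality case remains. If $\varphi=\tau_A$, then (4) and (6) give $\bar R^A=R^A=R^\star$.

Conversely, suppose $\bar R^A=R^\star$, and put $D_\star=D(R^\star)$. Then $B=MD$ minimizes $\sum_t\mathcal L_t(\cdot,R^\star;\varphi)$, so
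$$\varphi(X^*(1-B))=\tau(X^*BD_\star^{-1})\qquad\text{for all }X.\tag{9}$$
Taking $X=E_t(1-B)$ gives
$$R_t^\star-1=\mathcal L_t(B,R^\star;\varphi)=\tau(E_tBD_\star^{-1})=\frac{R_t^\star}{R_t^A}(R_t^A-1).$$
Hence $R^\star=R^A$ and $D_\star=D$. Finally, take $X^*=b(1-B)^{-1}$ in (9). Since $(1-B)^{-1}B=AD$, we obtain $\varphi(b)=\tau(bA)$. ∎

## D Generic Shift (Proofs of Theorems 3 and 4)

### D.1 The profile and its density

A *centred word* is a product $p=f_1(\xi_{t_1})\cdots f_m(\xi_{t_m})$ of real continuous functions, with $m\ge1$, $t_j\ne t_{j+1}$ and $\mu_{t_j}(f_j)=0$. These words and $1$ span a dense subspace of $\mathcal A$.

**Lemma 4.** *Almost surely, every centred word satisfies*
$$\tau(p)=0,\qquad\Theta(p):=\lim U^\top p\,U=\prod_{j=1}^m\nu_{t_j}(f_j)\,\Pi_{t_j}.$$
*In particular, the profile exists and the $\xi_t$ are free under $\tau$.*

*Proof.* Write
$$F_j=f_j(\Sigma_{t_j})-\nu_{t_j}(f_j)u_{t_j}u_{t_j}^\top=O_{t_j}F_j^0O_{t_j}^\top .$$
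The matrix $F_j^0$ is deterministic and bounded, with $d^{-1}\operatorname{tr}F_j^0\to0$ and $u_{t_j}^\top F_j^0u_{t_j}\to0$.

Fix deterministic unit vectors $v_0,v'$. Put $v_j=F_jv_{j-1}$ and $\mathcal U_j=\operatorname{span}(v',u_1,\dots,u_T,v_0,\dots,v_j)$. We show by induction that the projection of $v_j$ on $\mathcal U_{j-1}$ is $o(1)$. In this proof, $o(1)$ means smaller than any fixed constant outside an event of exponentially small probability, uniformly in $v_0,v'$.

At step $j$, write $t=t_j$. We first reveal $y=O_t^\top v_{j-1}$, and then $v_j=O_tF_j^0y$. Beforehand, $O_t^\top$ is known on the span $\mathcal V$ of $u_t$ and the pairs $v_{i-1},v_i$ with $i<j$ and $t_i=t$. Conditionally, it is a Haar isometry from $\mathcal V^\perp$ onto $(O_t^\top\mathcal V)^\perp$.

For $j\ge2$, alternation gives $\mathcal V\subset\mathcal U_{j-2}$. By the induction hypothesis,
$$y=\kappa u_t+\kappa'\omega+o(1).$$
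Here $\omega$ is uniform on the unit sphere of $(O_t^\top\mathcal V)^\perp$, the coefficients are bounded, and $\kappa=0$ unless $j=1$.

Concentration on the sphere and the two properties of $F_j^0$ show that $F_j^0y$ has projection $o(1)$ on $O_t^\top\mathcal V+\mathbb R\omega$. Up to $o(1)$, the vector $v_j$ therefore has a uniform direction in a subspace of bounded codimension. Its projection on the already known space $\mathcal U_{j-1}$ is $o(1)$, which completes the induction.

Thus $v'^\top F_m\cdots F_1v_0=o(1)$. A union bound over basis vectors gives $\tau(p)=0$, since finite-rank terms do not affect the normalized trace. For $\Theta(p)$, expand each factor as $F_j+\nu_{t_j}(f_j)u_{t_j}u_{t_j}^\top$. Every term containing some $F_j$ contains an alternating product between deterministic vectors, and so vanishes in the limit. Borel–Cantelli and separability finish the proof. ∎

Let $\theta\in\mathbb R^{kd}$ stack the columns of $U$, and put $\Phi(b)=\lim\theta^\top b\,\theta$ on $k\times k$ matrices over $\mathcal A$. Since $\beta=V\theta$, we have $\varphi=\Phi(V^*\cdot V)$. We claim that
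$$\Phi(\mathcal Hb)=\tau(b)\qquad\text{for all }b.\tag{10}$$
With $\ell_t=h_t(\xi_t)^{-1}-1$, this amounts to
$$\Theta(p)+\sum_t\Pi_t\Theta(\ell_tp)=\tau(p)I_k\qquad(p\in\mathcal A).$$

If $p'$ is $1$ or a centred word not starting with index $t$, Lemma 4 gives $\Pi_t\Theta(f(\xi_t)p')=\nu_t(f)\Pi_t\Theta(p')$ for every $f$. Since $\nu_t(\ell_t)=0$, the claim holds for $p=1$.

For a centred word $p=f_1p'$, the same formula shows that only $t=t_1$ contributes to the sum. Its contribution is $-\Theta(p)$, because
$$\nu_t(\ell_tf_1)=\mu_t(f_1)-\nu_t(f_1)=-\nu_t(f_1).$$
This proves (10).

Decompose $\Phi=\tau_Y+\Phi^\perp$ as in Appendix C.1. Extend (10) to the bidual and apply it to $\zeta b$ and $(1-\zeta)b$. We obtain
$$Y\mathcal H=1\ \text{ in }L^1(\tau),\qquad\Phi^\perp(\mathcal H^2)=0.$$
On the support of $\tau$, therefore, $\mathcal H=\mathcal HY\mathcal H\ge0$ and $Y=\mathcal H^{-1}$. Hence
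$$A_\star=V\mathcal H^{-1}V^*.$$

Monotone convergence gives $A_\epsilon\to A_\star$ in $L^1(\tau)$. Moreover,
$$\varphi^\perp\big((1+A_\epsilon)^{-1}\big)=\Phi^\perp\big(V^*(1+A_\epsilon)^{-1}V\big)\le\Phi^\perp(|\mathcal H|+\epsilon)\le k\epsilon.$$
Lemma 3 yields $\bar R^{A_\epsilon}\to R^\star$.

From now on we work on the support of $\tau$. Woodbury's identity gives
$$F_t^{A_\star}(R)=g_t\,\tau\big((\Pi_t\otimes\xi_t)\mathcal H_a^{-1}\big),\qquad\mathcal H_a=\mathcal H+\sum_ta_t\Pi_t\otimes\xi_t,\tag{11}$$
where $a_t=c_tg_t/R_t$. The operator $\mathcal H_a$ is invertible because the $e_t$ span $\mathbb R^k$.

### D.2 The scalar equations

**Lemma 5.** *Let $e_t$ be any unit vectors and $h_t$ any positive continuous $\mu_t$-densities. If the associated matrix $\mathcal K$ has $\rho(\mathcal K)<1$, then the associated $\mathcal H$ has an inverse $Y\in L^2(\tau)$, and $\tau((\Pi_t\otimes\xi_t)Y)=\int xh_t\,d\mu_t$.*

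*Proof.* Put
$$Y=1+\sum_{m\ge1}\ \sum_{t_1\ne t_2\ne\dots\ne t_m}\ \prod_{j=1}^m\Pi_{t_j}\otimes\big(h_{t_j}(\xi_{t_j})-1\big),$$
where consecutive indices are distinct. By freeness the terms are orthogonal. Those of length $m$ have total squared norm $\sum_{t,r}(\mathcal K^{m-1})_{tr}\chi_r^2$, so the series converges.

Let $Y_t$ collect the terms starting with $t$. Then $Y_t=(\Pi_t\otimes(h_t-1))(Y-Y_t)$, whence $\Pi_tY=(\Pi_t\otimes h_t)(Y-Y_t)$. It follows that $(\Pi_t\otimes(h_t^{-1}-1))Y=-Y_t$. Summing over $t$ gives $\mathcal HY=1$.

By freeness, only the term $1$ and the length-one term with index $t$ contribute to the stated trace. ∎

For $a\ge0$ and $b\geq 0$, define
$$\psi_t(b)=\Big[\int\frac{d\mu_t}{h_t^{-1}+a_tx+b}\Big]^{-1}-1-b=\min_{\int f d\mu_t=1}\int(h_t^{-1}+a_tx+b)f^2d\mu_t-1-b.$$
Equation (3) reads $s=\Psi^a(s)$, where $\Psi^a_t(s)=\psi_t(b_t(s))$. The variational formulas for $\psi_t$ and $b_t$ show that $\Psi^a$ is nonnegative, bounded, nondecreasing and concave. By Tarski's theorem, it has a largest fixed point.

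Suppose now that every $a_t>0$. Then $\Psi^a(0)>0$. Concavity gives $\Psi^a(\kappa s)<\kappa\Psi^a(s)$ for $\kappa>1$, so the ratio argument of Lemma 1 shows that the fixed point $s$ is unique. Its Jacobian $J$ satisfies $Js\le s-\Psi^a(0)<s$. Therefore
$$\rho(J)<1.\tag{12}$$

Put $N=(I+\sum_ts_t\Pi_t)^{-1}$ and $m_t=e_t^\top Ne_t=(1+b_t+s_t)^{-1}$. Define
$$e_t'=\frac{N^{1/2}e_t}{\sqrt{m_t}},\qquad h_t'=\frac1{m_t(h_t^{-1}+a_tx+b_t)}.$$
The $e_t'$ are unit vectors, and (3) says that the $h'_t$ are densities. Denote the associated objects by $\Pi_t',\chi_t',\mathcal K',\mathcal H'$.

Since $1/h'_t-1=m_t(h_t^{-1}-1+a_tx-s_t)$, we have
$$N^{1/2}\mathcal H_aN^{1/2}=\mathcal H'.$$
The minimizers defining $\psi_t$ and $b_t$ are $f=h_t'$ and $v=Ne_t/m_t$. Hence, for $r\ne t$,
$$J_{tr}=\chi_t'^2\,\frac{(e_r^\top Ne_t)^2}{m_t^2}=\mathcal K'_{tr}\frac{m_r}{m_t},$$
and $J_{tt}=0$. So $\mathcal K'$ is similar to $J$, and (12) lets us apply Lemma 5 to the primed data:
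$$\tau\big((\Pi_t\otimes\xi_t)\mathcal H_a^{-1}\big)=m_t\int xh'_t\,d\mu_t=\int\frac{x\,d\mu_t}{h_t^{-1}+a_tx+b_t}.$$
By (11), the system (2)–(3) is equivalent to $R=1+F^{A_\star}(R)$. Theorem 2(a) completes the proof of Theorem 3. ∎

### D.3 The threshold

Write $s(a)$ for the fixed point when $a>0$. Since $\Psi^a\ge\Psi^0$, iterating $\Psi^a$ from $s^0$ shows that $s(a)\ge s^0$. Equation (2) then gives $R^\star\le R^0$.

As $c\to0$, we have $a\to0$. Every limit point of $s(a)$ is a fixed point of $\Psi^0$, and so is at most $s^0$. Thus $s(a)\to s^0$ and $R^\star\to R^0$.

The zero predictor has risk $1+g_t\int xh_t\,d\mu_t$. This equals $R_t^0$ for all $t$ exactly when $b(s^0)=0$, that is, when $s^0=0$. Note that the Jacobian of $\Psi^0$ at zero is $\mathcal K$.

If $s^0=0$, the Jacobians in (12) converge to $\mathcal K$. Hence $\rho(\mathcal K)\le1$.

If $s^0\ne0$, take any $t$ with $s_t^0>0$. Then $b_t(s^0)>0$, and $h_t$ is not $\mu_t$-almost everywhere constant. So $f=h_t$ is not the minimizer defining $\psi_t$, and
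$$s_t^0<\chi_t^2\,b_t(s^0)\le(\mathcal Ks^0)_t .$$
The second inequality follows by taking $v=e_t$ in the definition of $b_t$. Thus $\mathcal Ks^0\ge(1+\eta)s^0$ for some $\eta>0$, and $\rho(\mathcal K)>1$. This proves Theorem 4. ∎

## E Computations for Section 4.4

**Generic shift.** Here $h(1)=1-\alpha$, $h(2)=1+\alpha$ and $\chi^2=\alpha^2$. At $a=0$,
$$\psi(b)=\frac{\alpha^2b}{1+(1-\alpha^2)b}.$$
The largest fixed point is symmetric, so $b=(T-1)\psi(b)$. This gives $b=((T-1)\alpha^2-1)/(1-\alpha^2)$, and Theorem 4 yields $R^\star_t-1\le3/(2b)$.

**Identical covariances.** The density $A_\star$ has all entries equal to $\xi_1h(\xi_1)$. By Theorem 2(a) and Woodbury's identity, the $R^\star_t$ are equal and
$$R_t^\star-1=\int\frac{xh\,d\mu}{1+c_0xh/R_t^\star}.$$
The bound follows from $xh\le4$ and $\int xh\,d\mu=(3+\alpha)/2$.

**The estimator of [1].** Whatever its hyperparameters, $\hat w_t$ lies in the span of the $n=\sum_tn_t$ training inputs. Condition on the covariances and apply Gram–Schmidt to these inputs.

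Given its predecessors, the $i$-th residual is $\Lambda^{1/2}g$, where $g$ is standard Gaussian in a subspace of dimension $d-i+1$ and $I\preceq\Lambda\preceq2I$ on that subspace. Its squared cosine with $w$ is at most $(w^\top\Lambda^{1/2}g)^2/\|g\|^2$, which has mean at most $2/(d-n)$. Since $\Sigma_t\succeq I$, we get $\mathbb E\mathcal R_t-1\ge1-2n/(d-n)$.

**No alignment.** Take $h_t\equiv1$, $k=1$ and common $g,c,\mu$. Put $f(x)=x/(1+x)$. By (11), symmetry and concavity of $\tau\circ f$, the shifted risk satisfies
$$R^\star_t=1+\frac g{Ta}\,\tau\Big(f\Big(a\sum_s\xi_s\Big)\Big)\ge1+\frac g{Ta}\int f(Tax)\,d\mu .$$
The right side is the fixed-point map for identical covariances. By Lemma 1, shift cannot lower the risk.

## F Limitations

The results concern fixed $T$, scalar responses, Gaussian noise and well-conditioned covariances. The gains from shift use known covariances, or enough unlabeled data to estimate them in operator norm. The lower bound is a worst case over signals with a given profile, so structure that the profile does not record, such as sparsity, may permit a smaller risk. We prove no convergence rate for the adaptive estimator and report no experiments.
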